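# A Short Proof of Error-Correcting and Verifiable Parallel Inference in Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Karimi, Kaski, and Koivisto showed that exact inference in a factor graph reduces to independent evaluations of a univariate proof polynomial, which makes inference parallel, error-correcting, and verifiable. We give a shorter proof of their theorem using a different polynomial, defined by four explicit sums and products and evaluated by computing them in order. Neither its definition nor its evaluation involves interpolation, matrix inversion, auxiliary factors, or fast polynomial arithmetic. As in the original proof, a cutset containing the query variables is given together with an elimination ordering, the field must contain enough evaluation points, and cost is counted in field operations. The bound on the number of evaluations improves by a factor equal to the maximum domain size.

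## Introduction

**Graphical Models and Inference.** A factor graph presents a function of many discrete variables as a product of tables. Inference is the task of summing this product over all variables except the query variables. A *$w$-cutset* is a set of variables whose deletion leaves treewidth at most $w$. Cutset conditioning (Pearl 1986; Rish and Dechter 2000) fixes these variables in every possible way and solves each remaining problem by variable elimination. The subproblems can run in parallel, but one faulty processor can corrupt the answer unnoticed.

**Proof Polynomials.** The framework of Williams (2016) and Björklund and Kaski (2016) addresses this by encoding the answer in a low-degree polynomial $\hat h(Z)$ that can be evaluated quickly at *every* field element. Processors evaluate it at distinct points, surplus evaluations correct errors, and an evaluation at a random point tests a claimed list of coefficients.

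Let the factor graph $G$ have $m$ factors, at most $D\ge2$ states per variable, and $\|G\|$ table entries in total. Write $\tilde O(t)$ for $t$ times a factor polylogarithmic in $t$. Karimi, Kaski, and Koivisto (2020, Theorem 1) proved that, given a $w$-cutset of size $k$ and a corresponding elimination ordering, inference takes

- $\tilde O(D^{k+1}m)$ evaluations of a proof polynomial,
- $\tilde O(D^{w+1}m+D^k+\|G\|k)$ arithmetic operations per evaluation, and
- one interpolation of cost $\tilde O(D^{k+1}m)$.

**Our Contribution: A Direct Construction.** Let $N\le D^k$ be the number of configurations of the cutset, let $s\le km$ be the number of incidences between factors and cutset variables, and put
$$d=s(N-1).$$

**Theorem 1.** *Let $G$ be a factor graph over a field $\mathbb F$. Suppose we are given a $w$-cutset of size $k$ that contains the query variables, and an elimination ordering of width at most $w$ for the other variables. If $|\mathbb F|>d$, there is a polynomial $\hat h\in\mathbb F[Z]$ of degree at most $d$ such that:*

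*(a) For every $\zeta\in\mathbb F$, the value $\hat h(\zeta)$ can be computed with $O(D^{w+1}m+kD^k+\|G\|k)$ additions, subtractions, and multiplications.*

*(b) The values of $\hat h$ at any $d+1$ distinct points yield its coefficients by one interpolation, and then the solution of the inference problem, in $\tilde O(D^km)$ arithmetic operations altogether.*

Since $k\le\log_2 D^k$, we have $kD^k=\tilde O(D^k)$ and $d+1=\tilde O(D^km)$. Theorem 1 therefore gives all three original bounds and saves a factor of $D$ in the first and third.

The hypotheses are no stronger than those of the original proof. That proof also puts the query variables in the cutset. It needs more field elements than its own degree bound, which is always at least $d$ and equals $(D-1)d$ when every cutset variable has $D$ states.

**What Becomes Simpler.** The original proof represents a state of a variable by a field element. It interpolates each factor into multivariate polynomials and substitutes into them a second family of interpolants, one per cutset variable. To evaluate the composition, it runs $k$ fast interpolations and rebuilds the factor graph, inserting two variables, an inverse Vandermonde matrix, and a vector of powers at every incidence with the cutset. Contracting these gadgets has a cost quadratic in the domain size, which a second use of fast interpolation removes.

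We represent a state by its indicator vector instead. Each factor is already linear in that vector, so there is nothing to interpolate. Moreover, all the indicator vectors are one-variable marginals of a single table with $N$ entries. An evaluation thus consists of filling this table, one pass over it, one pass over the input, and ordinary variable elimination. Fast polynomial arithmetic appears only in decoding and reading off the answer, where the original proof also uses it.

**Related Work.** The theorem, and the plan of making each evaluation an instance of the conditioned inference problem, are due to Karimi, Kaski, and Koivisto (2020). We know of no other proof. An implementation of their framework is the subject of a thesis by Kähkönen (2022).

The ingredients we use are known. Indicator variables for states come from the network polynomial of Darwiche (2003). We apply them to each factor separately, as in the arithmetization of Lund et al. (1992). Passing a curve through a batch of inputs is the method of Williams (2016), who traces it to Babai et al. (1991); it also underlies Lagrange coded computing (Yu et al. 2019). Björklund and Kaski (2016) evaluate a whole Lagrange basis at a point and then apply a structured linear map to it. Our map is marginalization, and our basis is left unnormalized. Lee et al. (2024) give other polynomial codes for conditioned tensor networks, provided no two conditioned variables share a factor.

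Our contribution is to combine these ingredients so that the bounds follow by direct counting. The marginalization step matters here: Williams's algorithm would interpolate each of the up to $kD$ indicators separately, giving $\tilde O(D^{k+1})$ in place of $\tilde O(D^k)$.

## Factor Graphs and Inference

This section fixes notation and recalls the standard tools.

**Mathematical Preliminaries.** We use the following facts about $t$ distinct points $\xi_1,\dots,\xi_t$ of a field (von zur Gathen and Gerhard 2013, Chapter 10). Each of these tasks takes $\tilde O(t)$ arithmetic operations:

- *expansion* of $\prod_{r}(Z-\xi_r)$ into coefficients;
- *batch evaluation* at the points of a given polynomial of degree less than $t$;
- *interpolation* of such a polynomial from its values at the points.

**Factor Graphs.** The variables $X_i$ are indexed by a finite set $U$ and have domains $\mathcal D_i$ with $2\le|\mathcal D_i|\le D$. For $S\subseteq U$, let $\mathcal D_S=\prod_{i\in S}\mathcal D_i$. The factors are tables $f_j:\mathcal D_{S_j}\to\mathbb F$ for $j=1,\dots,m$, and every $i\in U$ lies in some $S_j$. Thus $\|G\|=\sum_j|\mathcal D_{S_j}|$. A table applied to a configuration ignores the coordinates on which it does not depend. Two variables are *adjacent* if some factor involves both.

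**The Inference Problem.** Given a query set $B\subseteq U$, the task is to tabulate
$$g(b)=\sum_{x\in\mathcal D_{U\setminus B}}\ \prod_{j=1}^m f_j(b,x),\qquad b\in\mathcal D_B .$$
Let $C$ be the cutset, so that $B\subseteq C\subseteq U$, $|C|=k$, and $N=|\mathcal D_C|$. Put $C_j=S_j\cap C$, so that $s=\sum_j|C_j|$. Conditioning on $C$ gives
$$g(b)=\sum_{v\in\mathcal D_C:\ v_B=b} g_C(v),\qquad\text{where}\quad g_C(v)=\sum_{u\in\mathcal D_{U\setminus C}}\ \prod_{j=1}^m f_j(v,u). \tag{1}$$

**Variable Elimination.** To eliminate a vertex from a graph, make its neighbors pairwise adjacent and delete it. An ordering has *width at most $w$* if every vertex has at most $w$ neighbors at its turn. We are given such an ordering for the graph induced on $U\setminus C$. With it, variable elimination (e.g., Dechter 1999) sums the product of any $m$ tables on $\mathcal D_{S_1\setminus C},\dots,\mathcal D_{S_m\setminus C}$ in $O(D^{w+1}m)$ additions and multiplications.

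For completeness we recall why. At the turn of $X_i$, multiply the tables involving $X_i$, two at a time, and sum out $X_i$. At the end, multiply the remaining scalars. The variables of each table stay pairwise adjacent, so no table has more than $D^{w+1}$ entries. There are $m-1$ table products. Each addition merges two entries into one, so the number of additions is at most the total size of the initial tables and the products, which is at most $(2m-1)D^{w+1}$.

## A Proof System from Indicator Vectors

This section defines the proof polynomial, bounds its degree, and shows that it encodes $g_C$.

**The Proof Polynomial.** Choose distinct elements $\tau_v\in\mathbb F$ for $v\in\mathcal D_C$. This is possible because $N\le d+1\le|\mathbb F|$. (If $k\geq1$ then $s\ge1$, and if $k=0$ then $N=1$.) Define

$$W_v(Z)=\prod_{v'\in\mathcal D_C\setminus\{v\}}(Z-\tau_{v'})\qquad(v\in\mathcal D_C), \tag{2}$$

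$$y_{i,a}(Z)=\sum_{v\in\mathcal D_C:\ v_i=a}W_v(Z)\qquad(i\in C,\ a\in\mathcal D_i), \tag{3}$$

$$\hat f_j(Z,u)=\sum_{x\in\mathcal D_{C_j}}f_j(x,u)\prod_{i\in C_j}y_{i,x_i}(Z)\qquad(1\le j\le m,\ u\in\mathcal D_{S_j\setminus C}), \tag{4}$$

$$\hat h(Z)=\sum_{u\in\mathcal D_{U\setminus C}}\ \prod_{j=1}^m\hat f_j(Z,u). \tag{5}$$

**Properties of the Proof Polynomial.** Each $y_{i,a}$ has degree at most $N-1$, so $\hat f_j$ has degree at most $|C_j|(N-1)$. Hence
$$\deg\hat h\le s(N-1)=d. \tag{6}$$

Now fix $v\in\mathcal D_C$ and set $Z=\tau_v$. All the polynomials (2) vanish except $W_v$, whose value $c_v=W_v(\tau_v)$ is nonzero. By (3), $y_{i,a}(\tau_v)$ equals $c_v$ if $a=v_i$ and $0$ otherwise. Only the term $x=v_{C_j}$ survives in (4), so $\hat f_j(\tau_v,u)=c_v^{|C_j|}f_j(v,u)$. Substituting into (5) gives
$$\hat h(\tau_v)=c_v^{\,s}\,g_C(v). \tag{7}$$

**Example.** Take two binary cutset variables over $\mathbb Q$, and assign the points $0,1,2,3$ to the configurations $00,01,10,11$. Then
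$$\begin{aligned}
y_{1,0}&=(2Z-1)(Z-2)(Z-3), & y_{1,1}&=Z(Z-1)(2Z-5),\\
y_{2,0}&=2(Z-1)^2(Z-3), & y_{2,1}&=2Z(Z-2)^2 .
\end{aligned}$$
At $Z=1$ the two rows are $(2,0)$ and $(0,2)$. These are the indicator vectors of $X_1=0$ and $X_2=1$, scaled by $c_{01}=2$.

## Evaluating the Proof Polynomial

**The Evaluation Algorithm and Its Cost.** Given $\zeta\in\mathbb F$, compute (2)–(5) at $Z=\zeta$ in order.

1. List the $N$ numbers $\zeta-\tau_v$ and form their prefix and suffix products. Each $W_v(\zeta)$ is the prefix before $v$ times the suffix after $v$. This takes $O(N)$ operations.

2. For each $v\in\mathcal D_C$ and $i\in C$, add $W_v(\zeta)$ to a running total for $y_{i,v_i}(\zeta)$. This takes $kN$ additions.

3. For each table entry $f_j(x,u)$, multiply it by the at most $k$ numbers $y_{i,x_i}(\zeta)$ with $i\in C_j$, and add the result to a running total for $\hat f_j(\zeta,u)$. Tables with $C_j=\emptyset$ are left as they are. This takes at most $2k\|G\|$ operations.

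4. Each $\hat f_j(\zeta,\cdot)$ is a table on $\mathcal D_{S_j\setminus C}$, so variable elimination computes the sum (5) in $O(D^{w+1}m)$ operations.

No step divides, so the algorithm is valid for every $\zeta$, including the points $\tau_v$. Adding the four costs and using $N\le D^k$ proves Theorem 1(a).

## Proof Preparation and Verification

This section completes the proof of Theorem 1. It also records how error correction and verification follow, by the usual arguments of Williams (2016) and Björklund and Kaski (2016).

**Preparing and Error-Correcting the Proof.** Evaluate $\hat h$ independently at any $d+1$ distinct points. By (6), one interpolation recovers its coefficients in $\tilde O(d+1)=\tilde O(D^km)$ operations.

To tolerate errors over a finite field, use $e$ distinct points with $d<e\le|\mathbb F|$. The decoder of Gao (2003) recovers a polynomial of degree at most $d$ from $e$ values, of which at most $(e-d-1)/2$ are wrong, in $\tilde O(e)$ operations.

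**Verifying the Proof.** Given the coefficients of a claimed proof $q$ of degree at most $d$, draw $\zeta$ uniformly from a nonempty finite set $R\subseteq\mathbb F$ and accept if $q(\zeta)=\hat h(\zeta)$. This costs one run of the evaluation algorithm and $O(d)$ operations for Horner's rule. The true polynomial is always accepted. If $q\ne\hat h$, their difference has at most $d$ roots, so $q$ is accepted with probability at most $d/|R|$.

**Accessing the Result of Inference.** Expand $P(Z)=\prod_{v}(Z-\tau_v)$. Its derivative is $P'=\sum_vW_v$, so $c_v=P'(\tau_v)$. Batch evaluation of $P'$ and $\hat h$ therefore gives all the numbers $c_v$ and $\hat h(\tau_v)$ in $\tilde O(d+1)$ operations. By (1) and (7),
$$g(b)=\sum_{v\in\mathcal D_C:\ v_B=b}\frac{\hat h(\tau_v)}{c_v^{\,s}}\qquad(b\in\mathcal D_B).$$
With repeated squaring, these sums take $O(N\log(s+2))$ further operations in all. The total is $\tilde O(D^km)$, which proves part (b) and completes the proof of Theorem 1. ∎

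**Remarks.** If one wants $\hat h(\tau_v)$ to equal $g_C(v)$ exactly, replace $W_v$ by $W_v/c_v$ in (3). Computing the $c_v$ as above adds $\tilde O(D^k)$ operations to an evaluation, which is within the original bound.

A finite field with at most $d$ elements can be replaced by an extension of degree $O(\log d)$. Once a defining polynomial for the extension is fixed, this multiplies the operation counts only by a factor polylogarithmic in $d$.

Over $\mathbb Q$, Theorem 1 applies directly. The Chinese remaindering that Karimi, Kaski, and Koivisto use to control bit lengths does not depend on the choice of proof polynomial, so it can be used here unchanged with primes larger than $d$.
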